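# Cross-Validated Covariance Estimation for Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum-wise truncated covariance estimator has good spectral-norm guarantees when its robustification parameter is set from unknown fourth moments. In practice the parameter is often cross-validated against held-out sample covariance matrices, which are not robust. We determine the worst-case spectral error of the resulting estimator under bounded kurtosis, up to a logarithmic factor. For a well-conditioned covariance matrix, validation in the spectral norm can leave an error of order $d/\sqrt n$, while validation in the Frobenius norm attains the minimax rate $\sqrt{d/n}$. This success has two limits. It lasts only to failure probability $\delta\approx 1/d$, after which the error grows like $\delta^{-1/2}$ and then like $\delta^{-1/4}$. For general covariance matrices, the rate is governed by a new effective dimension, which can be as large as the square of the effective rank. Taking a median of cross-validated parameters restores exponential tails.

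**Keywords**: Covariance estimation, cross-validation, effective rank, heavy-tailed data, tail robustness, truncation.

## 1 Introduction

Ke, Minsker, Ren, Sun and Zhou (2019) estimate a $d\times d$ covariance matrix $\Sigma$ by shrinking the longest pairwise differences of the observations and averaging their outer products. Suppose that all one-dimensional projections have kurtosis at most $K$, and let $r$ be the effective rank of $\Sigma$. With a truncation level $\tau$ that depends on the unknown distribution, their estimator has spectral error of order $\|\Sigma\|_2\sqrt{Kr\log(d/\delta)/n}$ with probability $1-\delta$. In their simulations, however, $\tau$ is chosen by five-fold cross-validation, and no guarantee is given for that choice. We ask what the cross-validated estimator achieves.

There are two reasons to expect little. First, the usual validation target is the held-out sample covariance, whose failure is the reason for truncating. Second, the standard theory of cross-validation gives oracle inequalities in the validation loss. For $\Sigma=I_d$, the Frobenius error is typically of order $d/\sqrt n$ with or without truncation. A Frobenius oracle inequality therefore cannot deliver the spectral rate $\sqrt{d/n}$.

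Nevertheless, Frobenius cross-validation does attain this rate. We show that, up to logarithmic factors, its spectral error at confidence $1-\delta$ is at most

$$
\|\Sigma\|_2\sqrt{\frac Kn}\,\Big(\sqrt q+\min\big\{\delta^{-1/2},\ \sqrt r\,\delta^{-1/4}\big\}\Big),
$$

where $q$ is an explicit function of the spectrum satisfying $r/2\le q\le\min(d,r^2)$. The first term is necessary for every $\Sigma$, and the second is necessary already for nearly isotropic data. The upper bound holds for every sample size and requires no bounds on $\tau$ to be supplied.

Section 2 defines the procedure and shows that validation in the spectral norm fails. Section 3 contains the main results, and Section 4 gives a variant with exponential tails. Section 5 lists what remains open. All proofs are in the supplementary material.

### 1.1 Overview of the previous work

Truncated covariance estimators were studied by Wei and Minsker (2017), Minsker (2018) and Minsker and Wei (2020), building on Catoni (2012). These papers tune $\tau$ by Lepski's method, starting from prior bounds on a fourth-moment parameter. Ke et al. (2019) propose a censored moment equation, but do not analyze it in the matrix case. He and Yan (2026) give a different data-driven selector, whose guarantee contains a remainder of order $\|\Sigma\|_2\,r/\sqrt n$ up to logarithms. Our rate is never larger than this remainder, again up to logarithms and at fixed confidence, and is smaller by a factor $\sqrt d$ for well-conditioned $\Sigma$.

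The minimax rate is $\|\Sigma\|_2\sqrt{r/n}$ (Lounici, 2014). Under bounded kurtosis it is attained by the estimators of Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024), which optimize over all directions. Our subject is the simpler procedure used in practice.

For cross-validated covariance estimators, Bickel and Levina (2008) and Boileau et al. (2023) prove Frobenius-norm guarantees under light-tail or boundedness assumptions. Bickel and Levina note that their result is weaker than the desired spectral one. Fang, Wang and Feng (2016) compare Frobenius and spectral validation by simulation, for banding and thresholding. We know of no earlier spectral-norm analysis of cross-validated spectrum-wise truncation.

Our proofs use Hoeffding's (1963) representation of $U$-statistics, Tropp's (2012) matrix moment bounds, and the variational method of Catoni (2016), Oliveira (2016) and Zhivotovskiy (2024). The lower bounds use rare atoms, as in Catoni (2012). The new part is the two-sided localization of the cross-validated parameter in Theorem 3.1, together with the matching examples.

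### 1.2 Notation

We write $\|\cdot\|_2$ for the spectral or Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $\preceq$ for the semidefinite order. The eigenvalues of $\Sigma\ne0$ are $\lambda_1\ge\dots\ge\lambda_d$, and $r=\operatorname{tr}(\Sigma)/\lambda_1$. The number of folds $V\ge2$ is fixed. The positive constants $c,C$ depend only on $V$ and may change between occurrences.

## 2 Motivating example: validating in the norm of interest

Let $X_1,\dots,X_n$ be i.i.d. copies of $X\in\mathbb R^d$, with unknown mean $\mu$, covariance $\Sigma$ and $K=\sup_u\operatorname{kurt}(u^\top X)<\infty$. For a pair $\alpha=\{i,j\}$, put

$$
Y_\alpha=(X_i-X_j)/\sqrt2,\qquad a_\alpha=\|Y_\alpha\|_2^2,\qquad \theta_\alpha=Y_\alpha/\|Y_\alpha\|_2,
$$

where $\theta_\alpha$ is a fixed unit vector if $Y_\alpha=0$. The spectrum-wise truncated estimator on an index set $A$ is the average over pairs

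$$
\widehat\Sigma_A(\tau)=\operatorname*{ave}_{\alpha\subset A}\,(a_\alpha\wedge\tau)\,\theta_\alpha\theta_\alpha^\top .
$$

It is nondecreasing in $\tau$ in the semidefinite order, and $S_A=\widehat\Sigma_A(\infty)$ is the unbiased sample covariance. We omit the subscript for the full sample and write $\Sigma(\tau)=\mathbb E\widehat\Sigma(\tau)$.

Let $n\ge4V$ be a multiple of $V$. Split the indices, independently of the data, into equal folds $G_1,\dots,G_V$ with complements $T_1,\dots,T_V$. Ke et al. (2019) do not specify their validation criterion. The two standard choices (Fang et al., 2016) are

$$
\mathrm{CV}(\tau)=\sum_{v=1}^V\|\widehat\Sigma_{T_v}(\tau)-S_{G_v}\|_{\rm F}^2,\qquad
\mathrm{CV}_2(\tau)=\sum_{v=1}^V\|\widehat\Sigma_{T_v}(\tau)-S_{G_v}\|_2^2 .
$$

If the goal is spectral accuracy, the second looks more suitable. It is not.

**Proposition 2.1.** *Let $V\ge3$ and $d\ge C$. For all sufficiently large $n$, there is a distribution with $K\le6$ and $I\preceq\Sigma\preceq2I$ such that, with probability at least $3/4$, every minimizer $\tau$ of $\mathrm{CV}_2$ satisfies*

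$$
\|\widehat\Sigma(\tau)-\Sigma\|_2\ge c\,d/\sqrt n .
$$

The untruncated sample covariance already achieves the order $d/\sqrt n$, by Chebyshev's inequality in the Frobenius norm. The difficulty is that $\mathrm{CV}_2$ sees only the largest outlier of each validation fold. Truncating the training data moves the estimate further from that outlier.

A heuristic suggests why the Frobenius criterion behaves differently. Consider $\nu$ isotropically scattered outliers of squared norm $a$. Removing them saves a variance of about $\nu a^2/n^2$ and costs a squared bias of about $(\nu a/n)^2/d$. Removal is thus favored when $\nu\lesssim d$, which is also the right amount of trimming for the spectral norm.

## 3 Cross-validation in the Frobenius norm

Let $\widehat\tau$ be the smallest minimizer of $\mathrm{CV}$ over $[0,\infty)$, and set $\widehat\Sigma^{\rm cv}=\widehat\Sigma(\widehat\tau)$. The criterion is piecewise quadratic with breakpoints at the $a_\alpha$, so it can be minimized exactly after sorting these numbers.

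### 3.1 The selected parameter

**Definition 3.1** (Cross-validation dimension). Let

$$
q=q(\Sigma)=\min_{0\le k\le d}\Big\{k+\Big(\sum_{j>k}\lambda_j/\lambda_1\Big)^2\Big\}.
$$

Without the square, the minimum would equal $r$. We have $\max(1,r/2)\le q\le\min(d,r^2)$ and $q(I_d)=d$. If $\lambda_j=j^{-\beta}$ with $0\le\beta<1$, then $r\asymp d^{1-\beta}$ and $q\asymp\min(d,r^2)$.

**Theorem 3.1.**

*(i) For every $x\ge C\sqrt r$,*

$$
\mathbb P\big(\widehat\tau\ge x\|\Sigma\|_2\sqrt{Kn}\big)\le C\min\{x^{-2},\,r^2x^{-4}\}.
$$

*(ii) For every $t\ge1$, there is a nonrandom $\underline\tau\ge0$ such that*

$$
\|\Sigma-\Sigma(\underline\tau)\|_2\le C\|\Sigma\|_2\sqrt{Kqt/n}\qquad\text{and}\qquad \mathbb P(\widehat\tau<\underline\tau)\le Ce^{-t}.
$$

Part (i) says that cross-validation truncates enough, and part (ii) limits the bias it creates. The tails differ because a held-out sample covariance can greatly overestimate the variance in a given direction, but is very unlikely to greatly underestimate it.

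### 3.2 Deviation bounds

Define

$$
x_\delta(r)=\sqrt r+\min\{\delta^{-1/2},\sqrt r\,\delta^{-1/4}\}\ \asymp\
\begin{cases}
\sqrt r, & \delta\ge r^{-1},\\
\delta^{-1/2}, & r^{-2}\le\delta\le r^{-1},\\
\sqrt r\,\delta^{-1/4}, & \delta\le r^{-2}.
\end{cases}
$$

**Theorem 3.2.** *For any $0<\delta<1$, with probability at least $1-\delta$,*

$$
\|\widehat\Sigma^{\rm cv}-\Sigma\|_2\le C\|\Sigma\|_2\sqrt{\frac Kn}\,\Big\{\sqrt{q\log(e/\delta)}+L\,x_\delta(r)\Big\},
\qquad L=\frac{\log(ed/\delta)}{\log\{e+x_\delta(r)^2/r\}} .
$$

In particular, the error is at most $C\|\Sigma\|_2\log(ed)\sqrt{Kd/n}$ with probability $1-1/d$, for every $\Sigma$ and $d\ge2$. The logarithm disappears at fixed confidence if slightly more than four moments exist.

**Corollary 3.1.** *Suppose that $(\mathbb E|u^\top(X-\mu)|^p)^{1/p}\le\kappa\,(u^\top\Sigma u)^{1/2}$ for all $u$ and some $p>4$. There is $C'=C'(\delta,p,\kappa,V)$ such that, if $n\ge C'r$, then with probability at least $1-\delta$,*

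$$
\|\widehat\Sigma^{\rm cv}-\Sigma\|_2\le C'\|\Sigma\|_2\sqrt{q/n}.
$$

This is the minimax rate whenever $q\asymp r$, for example when $\Sigma$ has bounded condition number.

### 3.3 Lower bounds

**Theorem 3.3.** *The following hold for all sufficiently large $n$, depending on $\Sigma$ in (a) and on $(d,\delta)$ in (b).*

*(a) For every $\Sigma$, there is a distribution with covariance $\Sigma$ and $K\le6$ such that*

$$
\mathbb P\big(\|\widehat\Sigma^{\rm cv}-\Sigma\|_2\ge c\|\Sigma\|_2\sqrt{q/n}\big)\ge3/4 .
$$

*(b) For every $d\ge1$ and $0<\delta\le1/2$, there is a distribution with $I\preceq\Sigma\preceq2I$ and $K\le6$ such that*

$$
\mathbb P\big(\|\widehat\Sigma^{\rm cv}-\Sigma\|_2\ge c\,x_\delta(d)/\sqrt n\big)\ge\delta .
$$

**Remark 3.1.** For bounded $K$, Theorems 3.2 and 3.3 match up to constants in two regimes. One is fixed $\delta\le1/2$ with $q\ge r\log^2(ed)$. The other is well-conditioned $\Sigma$ with $\delta\le d^{-1-\eta}$ for a fixed $\eta>0$, where $L$ is bounded.

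**Remark 3.2.** By (a), cross-validation can be worse than the best fixed $\tau$ by a factor of order $\sqrt r$, up to logarithms. The cause is that it removes outliers spread over many weak directions even when they also carry part of the leading eigenvalue. The failure in (b) has a different cause: two outliers in the same direction, placed in different folds, validate each other.

## 4 Restoring exponential tails

Polynomial tails can be removed by applying the median trick to the tuning parameter. Let $M=\lceil8\log(4d/\delta)\rceil$ and suppose that $n\ge4VM$. Form $M$ disjoint subsamples of size $n'=V\lfloor n/(VM)\rfloor$, and cross-validate $\tau$ on each. Let $\widetilde\tau$ be a median of the $M$ selected values, and apply it to the full sample.

**Theorem 4.1.** *With probability at least $1-\delta$,*

$$
\|\widehat\Sigma(\widetilde\tau)-\Sigma\|_2\le C\|\Sigma\|_2\sqrt{\frac{Kq\log(ed/\delta)}{n}} .
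$$

When $q\asymp r$, this is the bound that Ke et al. (2019) obtain with their oracle choice of $\tau$. No rescaling of $\widetilde\tau$ is needed, since reducing the sample size to $n/M$ supplies the factor $M^{-1/2}$ in that choice.

## 5 Discussion

For the spectrum-wise truncated estimator, one should validate in the Frobenius norm even when spectral accuracy is the goal. Cross-validation is then nearly minimax for well-conditioned covariance matrices, but it does not adapt to small effective rank.

Several gaps remain. We have not removed the factor $L$ under exactly four moments. It comes from the fluctuation of $\widehat\Sigma(\tau)$ at a fixed $\tau$, a problem recorded as open by Abdalla and Zhivotovskiy (2022, Remark 1). We do not know whether the factor $\sqrt{\log(e/\delta)}$ multiplying $\sqrt q$ is needed. The lower bounds take $n$ large relative to $d$. Finally, our results cover neither a growing number of folds nor distributions without fourth moments.

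## Supplementary Material

By scale equivariance we assume throughout that $\|\Sigma\|_2=1$, so that $\operatorname{tr}\Sigma=r$.

## A Preliminaries

Let $(Y,a,\theta)$ be a generic copy of $(Y_\alpha,a_\alpha,\theta_\alpha)$. Then $\mathbb EYY^\top=\Sigma$ and $\mathbb E(u^\top Y)^4\le2K(u^\top\Sigma u)^2$. By the Minkowski and Cauchy–Schwarz inequalities, for any $B\succeq0$ and any random variable $\omega$,

$$
\mathbb E(Y^\top BY)^2\le2K\langle B,\Sigma\rangle^2,\qquad \mathbb E\,\omega YY^\top\preceq(2K\,\mathbb E\omega^2)^{1/2}\,\Sigma. \tag{A.1}
$$

Taking $\omega=(1-\tau/a)_+\le a/(4\tau)$ gives

$$
0\preceq\Sigma-\Sigma(\tau)\preceq(Kr/\tau)\,\Sigma. \tag{A.2}
$$

An average over the pairs in $A$ is an average of means of $m=\lfloor|A|/2\rfloor$ independent terms (Hoeffding, 1963). By Jensen's inequality, bounds on expectations of convex functions transfer from such means to the $U$-statistic. All sets below have $m\ge cn$. Hence a $U$-statistic $U$ with kernel $h\ge0$ satisfies $\operatorname{var}U\le C\,\mathbb Eh^2/n$ and

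$$
\mathbb P\big(U<\mathbb Eh-C\sqrt{t\,\mathbb Eh^2/n}\big)\le e^{-t}. \tag{A.3}
$$

If also $h\le H$, then

$$
\mathbb P\big(U>\mathbb Eh+C\sqrt{t\,\mathbb Eh^2/n}+CHt/n\big)\le e^{-t}. \tag{A.4}
$$

The next two lemmas are standard in substance.

**Lemma A.1.** *Fix $\tau\ge0$, $t\ge1$ and $A$ with $|A|\ge n/2$. With probability at least $1-2e^{-t}$,*

$$
\widehat\Sigma_A(\tau)\succeq\Sigma(\tau)-C\sqrt{K(r+t)/n}\;I .
$$

*Proof.* By monotonicity and (A.2), we may assume $\tau\le r\sqrt{Kn/t}$. Let $F=\Sigma(\tau)-\widehat\Sigma_A(\tau)$. For $z\in\mathbb R^d$ and $\lambda>0$, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives

$$
\mathbb E\exp\{\lambda m\,z^\top Fz-\lambda^2mK(z^\top\Sigma z)^2\}\le1 .
$$

Integrate over $z\sim N(0,I/r)$ and apply Markov's inequality. Then apply the Donsker–Varadhan inequality with the laws $N(u,I/r)$, for unit vectors $u$. These have relative entropy $r/2$ and satisfy $\mathbb E(z^\top\Sigma z)^2\le32$. With probability at least $1-e^{-t}$, for all unit $u$,

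$$
u^\top Fu+\operatorname{tr}(F)/r\le32\lambda K+(r/2+t)/(\lambda m).
$$

By (A.4), $-\operatorname{tr}F\le Cr\sqrt{Kt/n}$ with probability at least $1-e^{-t}$. Take $\lambda=\sqrt{(r+t)/(Km)}$. ∎

**Lemma A.2.** *Fix $\tau,\beta,t>0$. With probability at least $1-de^{-t}$,*

$$
\widehat\Sigma(\tau)-\Sigma\preceq C\beta^{-1}\big(Kre^\beta/\tau+\tau t/n\big)I .
$$

*Proof.* The matrix $\Psi=(a\wedge\tau)\theta\theta^\top$ satisfies $0\preceq\Psi\preceq\tau I$, and $\|\mathbb E\Psi^2\|_2\le2Kr$ by (A.1). The matrix Bennett moment bound (Tropp, 2012, Lemmas 3.4 and 6.7) and convexity of $\operatorname{tr}\exp$ give

$$
\mathbb E\operatorname{tr}\exp\big[(\beta m/\tau)\{\widehat\Sigma(\tau)-\Sigma(\tau)\}\big]\le d\exp\{2Krm(e^\beta-\beta-1)/\tau^2\}.
$$

Use Markov's inequality and $\Sigma(\tau)\preceq\Sigma$. ∎

The following deterministic lemma shows that the training estimate is inflated along its own long differences.

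**Lemma A.3.** *Let $|T|=N\ge3$, $0<s\le\tau$ and $D=\widehat\Sigma_T(\tau)-\widehat\Sigma_T(s)$. Then*

$$
\big\langle D,\ \widehat\Sigma_T(s)-\widehat\Sigma_T(s/8)\big\rangle\ge\frac{s}{96N}\operatorname{tr}D .
$$

*Proof.* Put $\Delta_\alpha=a_\alpha\wedge\tau-a_\alpha\wedge s$. The left side is the average, over ordered pairs $(\alpha,\alpha')$, of the nonnegative terms

$$
\Delta_\alpha\,\{a_{\alpha'}\wedge s-a_{\alpha'}\wedge(s/8)\}\,(\theta_\alpha^\top\theta_{\alpha'})^2 .
$$

For each triple of indices, let $\alpha$ be a longest side of the corresponding triangle, and suppose that $\Delta_\alpha>0$. Since $Y_\alpha$ is a signed sum of the other two sides, one of them, $\alpha'$, satisfies $(\theta_\alpha^\top Y_{\alpha'})^2\ge a_\alpha/4$. Hence $a_{\alpha'}\ge s/4$. Also $(\theta_\alpha^\top\theta_{\alpha'})^2\ge1/4$, because $a_{\alpha'}\le a_\alpha$.

The term indexed by $(\alpha,\alpha')$ is therefore at least $s\Delta_\alpha/32$. This is at least $s/96$ times the sum of $\Delta$ over the three sides. Different triples give different terms, and each pair lies in $N-2$ triples. So the left side is at least $\frac{s}{96}(N-2)\binom N2^{-1}\operatorname{tr}D$, and $(N-2)\binom N2^{-1}\ge1/N$. ∎

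## B Proofs of the upper bounds

In Sections B.1 and B.2 we fix a fold $v$ and write $T=T_v$, $S=S_{G_v}$ and $\ell(\tau)=\|\widehat\Sigma_T(\tau)-S\|_{\rm F}^2$. Averages run over pairs in $T$. The comparison points are nonrandom and common to all folds, so a union bound over $v$ turns comparisons for $\ell$ into comparisons for $\mathrm{CV}$.

### B.1 Proof of Theorem 3.1(i)

Let $s_j=2^{j-1}x\sqrt{Kn}$ for $j\ge0$. Apply (A.2) and Lemma A.1 with $t=cx^2$ for a small $c$. If $x\ge C\sqrt r$, then

$$
\widehat\Sigma_T(s_0/8)\succeq\Sigma-\frac{s_0}{192n}I \tag{B.1}
$$

outside an event of probability at most $2e^{-cx^2}\le Cx^{-4}$.

Let $\tau\in[2s_j,4s_j]$ and $D=\widehat\Sigma_T(\tau)-\widehat\Sigma_T(s_j)$. Expanding the square gives $\ell(\tau)-\ell(s_j)\ge2\langle D,\widehat\Sigma_T(s_j)-S\rangle$. By monotonicity,

$$
\widehat\Sigma_T(s_j)-S\succeq\{\widehat\Sigma_T(s_j)-\widehat\Sigma_T(s_j/8)\}+\{\widehat\Sigma_T(s_0/8)-\Sigma\}+(\Sigma-S).
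$$

On the event (B.1), Lemma A.3 now yields

$$
\tfrac12\{\ell(\tau)-\ell(s_j)\}\ge\frac{s_j}{192n}\operatorname{tr}D-\langle D,S-\Sigma\rangle .
$$

Put $\Delta^*_\alpha=a_\alpha\wedge4s_j-a_\alpha\wedge s_j$. The weights $a_\alpha\wedge\tau-a_\alpha\wedge s_j$ of $D$ lie between $\Delta_\alpha^*/3$ and $\Delta^*_\alpha$. Thus $\ell(\tau)\ge\ell(s_j)$ for all $\tau\in[2s_j,4s_j]$, unless

$$
\operatorname{ave}\Delta^*_\alpha\,|\theta_\alpha^\top(S-\Sigma)\theta_\alpha|>\frac{s_j}{576n}\operatorname{ave}\Delta_\alpha^* . \tag{B.2}
$$

Condition on the training sample. By Minkowski's inequality, the left side of (B.2) has $L^2$ norm at most $C\sqrt{K/n}\operatorname{ave}\Delta^*_\alpha$. So (B.2) has conditional probability at most $CKn/s_j^2\le C4^{-j}x^{-2}$.

Moreover, (B.2) is impossible unless some training pair has $a_\alpha>s_0$. This requires $\|X_i-\mu\|_2^2>s_0/2$ for some $i$, which has probability at most $4nKr^2/s_0^2=16r^2/x^2$. Summing over $j$ and $v$, the total failure probability is at most $Cx^{-2}\min(1,r^2/x^2)$.

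Outside the failure event, every $\tau\ge2s_0$ has $\mathrm{CV}(\tau)\ge\mathrm{CV}(s_j)$ for some $s_j<\tau$. Hence $\widehat\tau<2s_0$. ∎

### B.2 Proof of Theorem 3.1(ii)

Let $\Lambda\ge1$ be a large constant, chosen below to depend only on $V$. Put

$$
\rho=\Lambda qt/n,\qquad \varepsilon=\sqrt{2K\rho}.
$$

If $\varepsilon\ge1/2$, take $\underline\tau=0$. Assume from now on that $\varepsilon<1/2$.

**Step 1: the comparison point.** The function $s\mapsto\mathbb E\min\{(a/s-1)_+,1\}$ is continuous on $(0,\infty)$. It tends to $0$ at infinity, and to $\mathbb P(a>0)\ge1/(2K)>\rho$ at zero. Choose $\tau_1$ at which it equals $\rho$, and put $\tau_2=2\tau_1$. Since $(1-\tau_1/a)_+^2\le\min\{(a/\tau_1-1)_+,1\}$, (A.1) gives

$$
\Sigma-\Sigma(\tau_1)\preceq\varepsilon\Sigma. \tag{B.3}
$$

For $0\le s\le\tau_2$, define

$$
B(s)=\Sigma(\tau_2)-\Sigma(s)=\int_s^{\tau_2}\mathbb E[1\{a>y\}\theta\theta^\top]\,dy,\qquad R(s)=\|B(s)\|_{\rm F}.
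$$

The function $R$ is continuous and nonincreasing, with $R(0)\ge1-\varepsilon>\varepsilon$. Let

$$
R_j=2^j\max\{\varepsilon,R(\tau_1)\},\qquad t_j=2^jt,\qquad \sigma_j=\max\{s\in[0,\tau_1]:R(s)\ge R_j\},
$$

with $\sigma_j=0$ if the set is empty. Then $R(\sigma_j)\le R_j$, with equality when $\sigma_j>0$.

Set $\underline\tau=\sigma_0$. Either $\underline\tau=\tau_1$ or $R(\underline\tau)=\varepsilon$. In both cases (B.3) gives $\|\Sigma-\Sigma(\underline\tau)\|_2\le2\varepsilon$, which is the required bias bound.

**Step 2: the role of $q$.** Let $k$ attain the minimum in Definition 3.1, and let $\Pi$ project onto the $k$ leading eigenvectors of $\Sigma$. Then $k\le q$ and $\langle I-\Pi,\Sigma\rangle\le\sqrt q$. By the definition of $\tau_1$ and (B.3),

$$
\rho\tau_1=\operatorname{tr}B(\tau_1)\le\sqrt k\,R(\tau_1)+\varepsilon\sqrt q\le2\sqrt q\,R_0 .
$$

Together with $\varepsilon\le R_0$, this gives

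$$
\frac{t_j\tau_2}{n}\le\frac{4R_j}{\Lambda\sqrt q},\qquad \frac{Kqt_j}{n}\le\frac{R_j^2}{\Lambda}. \tag{B.4}
$$

We also claim that

$$
\int_s^{\tau_2}y\,\mathbb P(a>y)\,dy\le2\tau_2\sqrt q\,R(s)+4Kq. \tag{B.5}
$$

On the event $\|\Pi\theta\|_2^2\ge1/2$, bound $y$ by $2\tau_2\|\Pi\theta\|_2^2$. This event contributes at most $2\tau_2\langle\Pi,B(s)\rangle\le2\tau_2\sqrt k\,R(s)$. On its complement, $\int y1\{a>y\}\,dy\le a^2/2\le2\|(I-\Pi)Y\|_2^4$. The last quantity has mean at most $4Kq$ by (A.1).

**Step 3: decomposition of the criterion.** Except at finitely many points,

$$
-\tfrac12\ell'(s)=\operatorname{ave}1\{a_\alpha>s\}\,\theta_\alpha^\top\{S-\widehat\Sigma_T(s)\}\theta_\alpha .
$$

Define

$$
\xi_\alpha(s)=\theta_\alpha^\top\{\widehat\Sigma_T(s)-\Sigma(s)+\Sigma-S\}\theta_\alpha,\qquad g_\alpha(s)=\theta_\alpha^\top B(s)\theta_\alpha .
$$

Since $\Sigma-\Sigma(s)\succeq B(s)$, we have $\theta_\alpha^\top\{S-\widehat\Sigma_T(s)\}\theta_\alpha\ge g_\alpha(s)-\xi_\alpha(s)$.

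Fix $j$ with $\sigma_j>0$, and let

$$
w_\alpha(s)=C_1\big\{\theta_\alpha^\top\Sigma\theta_\alpha\sqrt{Kt_j/n}+st_j/n\big\}.
$$

The constant $C_1=C_1(V)$ is specified in Step 4 and does not depend on $\Lambda$. Write $\mathcal I_\sigma[f]=\operatorname{ave}\int_\sigma^{\tau_2}1\{a_\alpha>s\}f_\alpha(s)\,ds$. For all $\tau\in[\sigma_{j+1},\sigma_j]$,

$$
\tfrac12\{\ell(\tau)-\ell(\tau_2)\}\ge\mathcal I_{\sigma_j}[g]-\mathcal I_{\sigma_{j+1}}[w]-\mathcal I_{\sigma_{j+1}}[(\xi-w)_+]. \tag{B.6}
$$

**Step 4: the three terms.** The first term is a $U$-statistic whose kernel lies in $[0,\tau_2R_j]$. Its mean is

$$
\int_{\sigma_j}^{\tau_2}\langle-B'(s),B(s)\rangle\,ds=R_j^2/2 .
$$

By (A.3) and (B.4), for large $\Lambda$ it is at least $R_j^2/4$ with probability at least $1-e^{-t_j}$.

The second term is also a $U$-statistic. Using $\|\Sigma\|_{\rm F}^2\le r\le2q$, (B.4) and (B.5), its mean is at most

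$$
C_1\Big\{\sqrt{\frac{2Kqt_j}{n}}\,R_{j+1}+\frac{t_j}{n}\big(2\tau_2\sqrt q\,R_{j+1}+4Kq\big)\Big\}\le\frac{CR_j^2}{\sqrt\Lambda}.
$$

Its kernel is at most $C\tau_2R_j$ by (B.4). For large $\Lambda$, its mean is therefore at most $R_j^2/16$. By (A.4), the term itself is at most $R_j^2/16$ with probability at least $1-e^{-t_j}$.

For the third term, fix $\alpha$ and $s$, and condition on the two observations in $\alpha$. Fewer than $2|T|$ pairs meet $\alpha$, so

$$
\theta_\alpha^\top\widehat\Sigma_T(s)\theta_\alpha\le\theta_\alpha^\top\widehat\Sigma_{T\setminus\alpha}(s)\theta_\alpha+4s/|T| .
$$

Apply (A.4) to $\theta_\alpha^\top\widehat\Sigma_{T\setminus\alpha}(s)\theta_\alpha$ and (A.3) to $\theta_\alpha^\top S\theta_\alpha$. Both kernels have second moment at most $2K(\theta_\alpha^\top\Sigma\theta_\alpha)^2$, and the first is bounded by $s$. For a suitable $C_1$, the conditional probability that $\xi_\alpha(s)>z\,w_\alpha(s)$ is thus at most $2e^{-zt_j}$ for all $z\ge1$.

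Integrating over $z$, the conditional mean of $(\xi_\alpha(s)-w_\alpha(s))_+$ is at most $2e^{-t_j}w_\alpha(s)$. So the third term has mean at most $2e^{-t_j}R_j^2/16$. By Markov's inequality, it is at most $R_j^2/16$ with probability at least $1-2e^{-t_j}$.

The right side of (B.6) is therefore positive with probability at least $1-4e^{-t_j}$. If $\underline\tau>0$, the intervals $[\sigma_{j+1},\sigma_j]$ with $\sigma_j>0$ cover $[0,\underline\tau]$. Summing over $j$ and $v$, with probability at least $1-8Ve^{-t}$ we have $\mathrm{CV}(\tau)>\mathrm{CV}(\tau_2)$ for all $\tau\le\underline\tau$. ∎

### B.3 Proof of Theorem 3.2

Take $t=\log(C/\delta)$ and $\bar\tau=Cx_\delta(r)\sqrt{Kn}$. By Theorem 3.1 and monotonicity, with probability at least $1-\delta/2$,

$$
\widehat\Sigma(\underline\tau)\preceq\widehat\Sigma^{\rm cv}\preceq\widehat\Sigma(\bar\tau). \tag{B.7}
$$

Lemma A.1 and $r+t\le3qt$ give $\widehat\Sigma(\underline\tau)\succeq\Sigma-C\sqrt{Kqt/n}\,I$ with probability at least $1-\delta/4$.

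Now apply Lemma A.2 with $e^\beta=e+x_\delta(r)^2/r$, and with $\log(4d/\delta)$ in place of $t$. It gives $\widehat\Sigma(\bar\tau)\preceq\Sigma+CLx_\delta(r)\sqrt{K/n}\,I$ with probability at least $1-\delta/4$. ∎

### B.4 Proof of Corollary 3.1

Only the upper half of (B.7) needs a new bound. We use Theorem 2 of Abdalla and Zhivotovskiy (2022), which builds on Tikhomirov (2018). Let $Z_1,\dots,Z_N$ be i.i.d. and centered, with covariance $\Omega$ and $L^p$–$L^2$ norm equivalence for some $p>4$. Suppose that $\|Z_i\|_2^4\le N\operatorname{tr}(\Omega)\|\Omega\|_2$ and $N\ge C_p\operatorname{tr}(\Omega)/\|\Omega\|_2$. That theorem then gives

$$
\mathbb E\Big\|\sum_{i\le N}(Z_iZ_i^\top-\Omega)\Big\|_2\le C_p\sqrt{N\operatorname{tr}(\Omega)\|\Omega\|_2},
$$

where $C_p$ depends only on $p$ and the equivalence constant.

Take $Z=(a\wedge\bar\tau)^{1/2}\theta$, which is symmetric, and $N=\lceil4\bar\tau^2/r\rceil\ge n$. If $n\ge C'r$, then (A.2) gives $\Sigma/2\preceq\Omega=\Sigma(\bar\tau)\preceq\Sigma$. All the hypotheses hold, with equivalence constant at most $2\kappa$.

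Dropping independent centered terms does not increase the expected norm. Hoeffding's representation therefore gives $\mathbb E\|\widehat\Sigma(\bar\tau)-\Sigma(\bar\tau)\|_2\le C'\bar\tau/n\le C'\sqrt{r/n}$, after enlarging $C'$. Markov's inequality completes the proof. ∎

### B.5 Proof of Theorem 4.1

Apply Theorem 3.1 at sample size $n'\asymp n/M$. Each selected value lies, with probability at least $3/4$, in a nonrandom interval $[\underline\tau,\bar\tau]$ with

$$
\|\Sigma-\Sigma(\underline\tau)\|_2\le C\sqrt{Kq/n'},\qquad \bar\tau=C\sqrt{Krn'} .
$$

By Hoeffding's inequality, $\widetilde\tau$ lies in this interval with probability at least $1-e^{-M/8}$. Apply Lemma A.1 at $\underline\tau$ and Lemma A.2 at $\bar\tau$ to the full sample, with $t=M$ and $\beta=1$. Both give errors of order at most $\sqrt{KqM/n}$. The total failure probability is at most $e^{-M/8}+(d+2)e^{-M}\le\delta$. ∎

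## C Proofs of the lower bounds

### C.1 A common construction

Let

$$
X=\Sigma_0^{1/2}Z+n^{1/4}\zeta W,
$$

where $Z$, $\zeta$ and $W$ are independent. Here $Z$ is uniform on $\{\pm1\}^d$, $\zeta$ is Bernoulli$(\nu/n)$, and $\Sigma_0\preceq I$ is diagonal. The vector $W$ is symmetric and finitely supported, with $\|W\|_2^2=h$. In this section the normalization is $\|\Sigma\|_2\to1$, and

$$
\Sigma=\Sigma_0+\nu n^{-1/2}\,\mathbb EWW^\top,\qquad \mathbb E(u^\top X)^4\le3(u^\top\Sigma u)^2+\nu\,\mathbb E(u^\top W)^4 .
$$

In each example the last term is at most $3(u^\top\Sigma u)^2$, so $K\le6$. We let $n\to\infty$ with $d$, $\nu$ and the law of $W$ fixed.

Call $J=\{i:\zeta_i=1\}$ the set of outliers; its size is asymptotically Poisson$(\nu)$. Put

$$
O_A=\sum_{i\in J\cap A}W_iW_i^\top,\qquad w=w(\tau)=\min\{1,\,2\tau/(h\sqrt n)\}.
$$

Let $\widetilde\Sigma_A(\tau)$ and $\widetilde S_A$ be the estimators computed from the vectors $\Sigma_0^{1/2}Z_i$. Uniformly in $\tau\in[0,\infty]$, for $A$ a fold, a training set or the full sample,

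$$
\sqrt n\,\widehat\Sigma_A(\tau)=\sqrt n\,\widetilde\Sigma_A(\tau)+\frac n{|A|}\,w\,O_A+o_P(1). \tag{C.1}
$$

To see this, note that the summand for a pair is the outer product of the projection of $Y_\alpha$ onto the ball of radius $\sqrt\tau$. This projection is 1-Lipschitz. Hence each of the $|A|-O_P(1)$ pairs joining an outlier $i$ to a non-outlier has summand $\tfrac12\sqrt n\,wW_iW_i^\top+O(n^{1/4})$. Pairs of two outliers, and the summands replaced in $\widetilde\Sigma_A$, contribute $O_P(n^{-1/2})$ to (C.1).

Consequently, again uniformly in $\tau$,

$$
\sqrt n\{\widehat\Sigma_{T_v}(\tau)-S_{G_v}\}=N_v-H_v(\tau)+\frac{V}{V-1}\,w\,O_{T_v}-V\,O_{G_v}+o_P(1), \tag{C.2}
$$

where $N_v=\sqrt n(\widetilde S_{T_v}-\widetilde S_{G_v})$ and $H_v(\tau)=\sqrt n\{\widetilde S_{T_v}-\widetilde\Sigma_{T_v}(\tau)\}\succeq0$. We use the following facts.

- $H_v(\tau)=0$ for $\tau\ge2d$. This covers every $\tau$ with $w$ bounded away from zero, once $n$ is large.
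- $N_v$ is independent of $J$ and the $W_i$, and $\mathbb E(u^\top N_vu)^2\le C(u^\top\Sigma_0u)^2$. In particular $N_v=O_P(1)$.
- The diagonal of $\widetilde S_A$ equals that of $\Sigma_0$ up to $O_P(1/n)$, because the squared coordinates of $Z$ equal one.

### C.2 Proof of Proposition 2.1

Take $\Sigma_0=I$ and $W=\nu^{-1/4}Z'$, where $Z'$ is a copy of $Z$. Then $h=d/\sqrt\nu$ and $\Sigma=(1+\sqrt{\nu/n})I$. Choose $\nu=\nu(V)$ so that, with probability at least $0.9$, every fold contains an outlier and $|J|\le2\nu$.

For large $n$, the sub-Gaussian sample covariance bound (Vershynin, 2012, Theorem 5.39) shows that $\|N_v\|_2$ and $\sqrt n\|\widetilde S-I\|_2$ have means at most $C\sqrt d$. Also $\mathbb E|W_i^\top W_j|\le\sqrt{d/\nu}$ for $i\ne j$. So if $d\ge C$, then outside a further event of probability $0.1$, these norms are at most $h/100$ and $\|O_{[n]}\|_2\le1.01h$.

On this event, (C.2) and $V\ge3$ show that the largest eigenvalue of $\sqrt n(S_{T_v}-S_{G_v})$ is at most $0.6Vh+o_P(1)$. Testing along an outlier of $G_v$ shows that the smallest eigenvalue is at most $-0.9Vh+o_P(1)$. The norm is thus attained at the smallest eigenvalue, say with unit eigenvector $u_v$. For every $\tau$,

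$$
\|\widehat\Sigma_{T_v}(\tau)-S_{G_v}\|_2\ge\|S_{T_v}-S_{G_v}\|_2+u_v^\top\{S_{T_v}-\widehat\Sigma_{T_v}(\tau)\}u_v .
$$

If $w\le1/2$, all differences between a training outlier and the training non-outliers are strictly truncated. These differences span $\mathbb R^d$ with probability tending to one, so the last term is positive. Hence $\mathrm{CV}_2(\tau)>\mathrm{CV}_2(\infty)$, and every minimizer has $w>1/2$. By (C.1), the error of any minimizer is at least $\{h/2-h/100-\sqrt\nu-o_P(1)\}/\sqrt n\ge cd/\sqrt n$. ∎

### C.3 Proof of Theorem 3.3(a)

By rotation equivariance, let $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_1=1$. Define $\Gamma=\operatorname{diag}(\gamma_j)\preceq\Sigma$ by $\gamma_1=1$ and $\gamma_j=\lambda_j\wedge q^{-1/2}$ for $j\ge2$. We have

$$
\sqrt q/2\le\sum_j(\lambda_j\wedge q^{-1/2})\le2\sqrt q .
$$

For the upper bound, split the sum at the optimal $k$. For the lower bound, let $k$ count the eigenvalues exceeding $q^{-1/2}$. By Definition 3.1, either $k\ge q/2$ or $\sum_{j>k}\lambda_j\ge\sqrt{q/2}$. It follows that

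$$
\sqrt q/2\le\operatorname{tr}\Gamma\le3\sqrt q,\qquad\|\Gamma\|_{\rm F}^2\le3 .
$$

Take $W=\nu^{-1/4}\Gamma^{1/2}Z'$ and $\Sigma_0=\Sigma-\sqrt{\nu/n}\,\Gamma$. The covariance of $X$ is then exactly $\Sigma$, and $h=\operatorname{tr}(\Gamma)/\sqrt\nu$. By (C.1),

$$
\sqrt n\,(\widehat\Sigma^{\rm cv}-\Sigma)_{11}\le-\sqrt\nu+w(\widehat\tau)\,|J|/\sqrt\nu+o_P(1). \tag{C.3}
$$

Let $c_1=c_1(V)$ be a small constant. If $c_1q<40$, take $\nu=1/10$. Then $J$ is empty with probability at least $0.9$, and (C.3) proves the claim.

Otherwise take $\nu=c_1q\ge40$, so that $\nu/2\le|J|\le3\nu/2$ with probability at least $0.9$. Put $U_v=\frac V{V-1}O_{T_v}$. Uniformly over $w\ge1/4$, (C.2) gives $n\,\mathrm{CV}(\tau)=Q(w)+o_P(1)$, where

$$
Q(w)=\sum_v\|N_v-VO_{G_v}+wU_v\|_{\rm F}^2 .
$$

On the above event, $\sum_v\|U_v\|_{\rm F}^2\ge|J|h^2\ge q/8$. By independence,

$$
\mathbb E\langle U_v,O_{G_v}\rangle\le C\nu\|\Gamma\|_{\rm F}^2\le Cc_1q,\qquad
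\mathbb E|\langle U_v,N_v\rangle|\le C\sqrt\nu\,\langle\Gamma,\Sigma\rangle\le C\sqrt{c_1}\,q .
$$

For small $c_1$, Markov's inequality gives $|\sum_v\langle U_v,N_v-VO_{G_v}\rangle|\le q/32$ with probability at least $0.9$. On both events, for every $w\ge1/2$,

$$
Q(w)-Q(\tfrac14)\ge(w-\tfrac14)\Big\{(w+\tfrac14)\frac q8-\frac q{16}\Big\}\ge\frac q{128}.
$$

Hence, with probability at least $0.8-o(1)$, we have $w(\widehat\tau)<1/2$ and the right side of (C.3) is at most $-\sqrt\nu/5$. ∎

### C.4 Proof of Theorem 3.3(b)

Part (a) with $\Sigma=I$ gives the lower bound $c\sqrt{d/n}$. It remains to obtain $c\min\{\delta^{-1/2},\sqrt d\,\delta^{-1/4}\}/\sqrt n$. For this we may assume that $\delta$ is below a small constant depending on $V$.

There is a list of between $d^2$ and $Cd^2$ vectors in $\{\pm1\}^d$ whose uniform distribution has 4-wise independent uniform coordinates (Alon, Babai and Itai, 1986). Normalize these vectors to unit length and keep any

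$$
N=\min\big\{d^2,\ \lfloor1/(3eV^2\delta)\rfloor\big\}
$$

of them, $u_1,\dots,u_N$. Then $\sum_i(u^\top u_i)^4\le C_2$ for all unit $u$, with $C_2$ absolute. Set

$$
\nu=(3eV^2\delta N)^{1/2}\le1,\qquad h=\{3N/(C_2\nu)\}^{1/2}\asymp\min\{\delta^{-1/2},\sqrt d\,\delta^{-1/4}\}.
$$

Take $\Sigma_0=I$ and $W=\pm\sqrt h\,u_i$, with the sign and the index uniform. Then $\nu\,\mathbb E(u^\top W)^4\le3$ for all unit $u$.

Let $\mathcal A$ be the event that there are exactly two outliers, one in $G_1$ and one in $G_2$, and that they draw the same index. Its probability tends to $(\nu/V)^2e^{-\nu}/N\ge3\delta$. Condition on $\mathcal A$ and on the common direction, which we call $u$. With $y=w/(V-1)$, the right side of (C.2) is $N_v+M_v+o_P(1)$, where

$$
M_v=\beta_vuu^\top-H_v(\tau),\qquad \beta_1=\beta_2=Vh(y-1),\qquad\beta_v=2Vhy\quad(v\ge3).
$$

We first show that $\langle N_v,H_v(\tau)\rangle=o_P(1)\|H_v(\tau)\|_{\rm F}$ uniformly in $\tau$. For the sample $(Z_i)$, the nonzero $a_\alpha$ take values $s\in\{2,4,\dots,2d\}$. Thus

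$$
H_v(\tau)=\sqrt n\sum_s(s-\tau)_+P_s,\qquad P_s=\operatorname*{ave}_{\alpha\subset T_v}1\{a_\alpha=s\}\theta_\alpha\theta_\alpha^\top .
$$

By symmetry and the law of large numbers, each $P_s$ converges in probability to a positive multiple of $I$. Since $N_v=O_P(1)$ and $\operatorname{tr}N_v=o_P(1)$, we get $\langle N_v,P_s\rangle=o_P(1)$. The claim now follows from $\|H_v\|_{\rm F}\ge\operatorname{tr}(H_v)/\sqrt d$.

As $\|H_v\|_{\rm F}\le\|M_v\|_{\rm F}+|\beta_v|$, we obtain, uniformly in $\tau$,

$$
n\,\mathrm{CV}(\tau)-\sum_v\|N_v\|_{\rm F}^2=\{1+o_P(1)\}\sum_v\|M_v\|_{\rm F}^2+2\sum_v\beta_v\,u^\top N_vu+o_P(1).
$$

With conditional probability at least $3/4$,

$$
\sum_v|u^\top N_vu|+\sqrt n\,|u^\top(\widetilde S-I)u|\le C .
$$

On this event the linear term in the preceding display is at most $Ch$ in absolute value.

Let $y_0=1/(2V-3)$, which corresponds to a value $w\in[1/2,1]$. At that value $H_v=0$, and

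$$
\sum_v\|M_v\|_{\rm F}^2=V^2h^2\{2(1-y_0)^2+4(V-2)y_0^2\}=V^2h^2(2-2y_0).
$$

If instead $w\le1/8$, then $y\le y_0/4$. Since $H_v\succeq0$, we have $u^\top M_vu\le-Vh(1-y)$ for $v=1,2$. Therefore

$$
\sum_v\|M_v\|_{\rm F}^2\ge2V^2h^2(1-y)^2\ge V^2h^2(2-y_0).
$$

For small $\delta$, $h$ is large enough that the gap $V^2h^2y_0$ exceeds the linear terms. Hence $w(\widehat\tau)>1/8$ with conditional probability at least $3/4-o(1)$.

Finally, $\nu\,\mathbb E(u^\top W)^2\le\sqrt3$ by the Cauchy–Schwarz inequality. So (C.1) gives

$$
\sqrt n\,u^\top(\widehat\Sigma^{\rm cv}-\Sigma)u\ge2h\,w(\widehat\tau)-C-o_P(1)\ge h/8 .
$$

For large $n$, this event has unconditional probability at least $\delta$. ∎
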